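# Nonlinear Structured Signal Estimation in Nearly Linear Time without an Upper Bound on the Slope

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the recovery of a sparse vector or a low-rank matrix from noisy measurements taken through a known increasing link. Zhang, Yang and Wang (2018) give a linear convergence guarantee for iterative hard thresholding when the design is a restricted isometry and the slope of the link lies in $[a,b]$. We remove the upper bound $b$ altogether. Our algorithm halves its error bound at every iteration until it reaches the minimax rate. Each iteration takes time nearly linear in the size of the data, however steep or discontinuous the link is. The design is deterministic, and restricted isometry is weakened to the robust null space property. For sparse vectors, the only other feature of the design that matters is its largest column norm.

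## 1 Introduction

Suppose that we observe

$$Y_i=f(\langle X_i,\Theta^*\rangle)+\epsilon_i,\qquad i=1,\dots,n, \tag{1.1}$$

where $f$ is known and increasing. The signal $\Theta^*$ is a vector in $\mathbb R^d$ with at most $s$ nonzero entries, or an $m_1\times m_2$ matrix of rank at most $s$. If $f$ is linear and the design has the restricted isometry property (RIP), iterative hard thresholding (IHT) attains the optimal error after logarithmically many passes over the data. We ask how much more a nonlinear link must cost.

Zhang, Yang and Wang (2018) apply IHT to the nonlinear least-squares loss, assuming $f'\in[a,b]$ and RIP with constant $\delta$. They bound the error by a geometric term plus the minimax rate of the linear model. The step-size interval in their sparse theorem is empty unless
$$\frac{b^2(1+\delta)}{a^2(1-\delta)}<\frac{11}{3},$$
so the slope cannot even double. Other analyses admit any finite ratio $b/a$, but their iteration counts grow polynomially with it.

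We show that the running time need not depend on $b$. Assume only that the slope is at least $a$. We construct iterates of sparsity or rank at most $s$ such that, with high probability,

$$\|\Theta^{(t)}-\Theta^*\|\le 2^{-t}r_0+C\cdot\mathtt{Rate}^*\qquad\text{for all }t\ge0. \tag{1.2}$$

Here $r_0$ bounds the initial error and $\mathtt{Rate}^*$ is the minimax rate for the link $u\mapsto au$. An iteration costs as much as polylogarithmically many passes over the data.

The starting point is the inverted response $f^{-1}(Y_i)$. Regression on it is biased, but the bias can be cancelled exactly by a monotone correction no larger than the noise. All the steepness of $f$ goes into this correction. Since the correction is bounded, it can be handled by sampling observations, and the number of samples needed to reach the statistical error is $n$ up to logarithms.

**Related Work.** Yang et al. (2016) analyze $\ell_1$-penalized nonlinear least squares, also with $f'\in[a,b]$. An alternative is the convex matching loss, whose gradient is $n^{-1}\sum_i[f(\langle X_i,\Theta\rangle)-Y_i]X_i$ (Kakade et al., 2011). By the framework of Negahban et al. (2012), the error of its penalized minimizer does not involve $b$. Thus a $b$-free statistical rate is known, and the question is how quickly it can be reached.

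Under RIP the matching loss has restricted condition number up to order $b/a$. The iteration bounds for proximal gradient descent (Agarwal et al., 2012) and IHT (Jain et al., 2014) are proportional to this number. The latter also needs truncation level and RIP order of size $(b/a)^2s$, which Liu and Barber (2020) and Axiotis and Sviridenko (2022) reduce to $(b/a)s$. General primal-dual solvers (Chambolle and Pock, 2011) avoid $b$, but their guarantees require polynomially many passes. Recent analyses of thresholded gradient methods allow discontinuous links for random, typically Gaussian, designs (Chen et al., 2025; Abdalla et al., 2026; Chen and Maleki, 2026).

The closest algorithm is that of Juditsky et al. (2023), who alternate stochastic mirror descent with truncation. We borrow this outer structure. Their bounds use random regressors and the Lipschitz constant of the link.

For the linear model, restarted first-order methods converge linearly under the null space property (Roulet et al., 2020), with a polynomial number of passes per restart. Kelner et al. (2023) obtain nearly linear time for entrywise bounded designs that contain an RIP submatrix or can be reweighted to satisfy RIP. To our knowledge, no earlier method attains (1.2) in nearly linear time uniformly in $b$, even under RIP.

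Our inner loop combines known tools. Row and column sampling with clipped multiplicative updates follows Clarkson et al. (2012). The matrix update is that of Tsuda et al. (2005), and its analysis uses the truncation inequality of Catoni (2012) and Minsker (2018). Updating the smooth part of an objective less often than the nonsmooth part is the idea of gradient sliding (Lan, 2016).

**Summary of Contributions.** First, we remove the upper slope bound, differentiability and continuity of the link, while keeping linear convergence, the optimal rate and nearly linear time. Second, we replace RIP by the condition that characterizes robust $\ell_1$ and nuclear norm recovery in the linear model. Third, we show that a change of algorithm is needed: the usual gradient methods on either standard loss must slow down as $b/a$ grows.

**Notation.** We identify a vector with the diagonal matrix it defines, so that $m_1=m_2=d$ in the sparse case. The Frobenius, nuclear and operator norms are $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$. For vectors these are the $\ell_2$, $\ell_1$ and $\ell_\infty$ norms.

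Let $\Sigma_k$ be the set of signals of sparsity or rank at most $k$. Let $\mathrm{Trunc}(V,k)$ be a nearest point to $V$ in $\Sigma_k$, and put $\|V\|_{(k)}=\|\mathrm{Trunc}(V,k)\|$. Write $\mathcal XV=(\langle X_i,V\rangle)_{i\le n}$ and $\langle u,v\rangle_n=n^{-1}\sum_iu_iv_i$, with norm $\|\cdot\|_n$.

For an odd function $\phi$, the matrix $\phi[V]$ results from applying $\phi$ to the singular values of $V$. On vectors this acts entrywise. We write $\psi_T$ for clipping to $[-T,T]$, and
$$\mathcal D(V)=\begin{pmatrix}0&V\\V^\top&0\end{pmatrix},$$
a symmetric matrix of order $N=m_1+m_2$.

**Organization.** The algorithm is in §2 and its guarantees are in §3. We conclude in §4 and give all proofs in §A.

## 2 Parameter Estimation via Sampled Iterative Hard Thresholding

The algorithm uses the slope bound $a$ and the design constants $\rho,\tau,\kappa_1,\kappa_s$ defined in §3. Replacing $X_i$, $Y_i$ and $f(u)$ by $\tau X_i$, $\tau Y_i/a$ and $\tau f(u/\tau)/a$ leaves $\Theta^*,\rho,\kappa_1,\kappa_s$ unchanged and makes $a=\tau=1$. We use this normalization here and in §A.1–A.3.

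Let $z_i=\sup\{u:f(u)\le Y_i\}$. For a clipping level $T$, define

$$h_i(u)=\psi_T\big(f(u)-Y_i-(u-z_i)\big). \tag{2.1}$$

We use $(u-z_i)+h_i(u)$ in place of the residual $f(u)-Y_i$. If $T\ge|\epsilon_i|$, the two agree at $u=\langle X_i,\Theta^*\rangle$ (Lemma A.1), so the substitution creates no bias.

**Algorithm 1 (outer iteration).**

*Input:* $\Theta^{(0)}\in\Sigma_s$, a radius $r_0>0$, a failure probability $\alpha\in(0,1/3)$, a number $\Gamma>0$, and an optional noise bound $\bar T$, by default $\infty$.

Set $q^{(0)}=\mathcal X\Theta^{(0)}$. For $t=0,1,\dots$:

1. Put $r_t=2^{-t}r_0$, $T_t=\min\{\Gamma r_t,\bar T\}$ and $x_t=\log(5N(t+1)^2/\alpha)$.
2. Compute $\bar\Theta=\mathrm{Refine}(\Theta^{(t)},q^{(t)},r_t,T_t,x_t)$ and $q^{(t+1)}=\mathcal X\bar\Theta$.
3. Set $\Theta^{(t+1)}=\mathrm{Trunc}(\bar\Theta,s)$ if this point is within $2r_t$ of $\Theta^{(t)}$. Otherwise set $\Theta^{(t+1)}=\Theta^{(t)}$.

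The routine Refine takes the place of the gradient step. It evaluates the bounded corrections $h_i$ at the current point, on sampled observations only. For the linear part it keeps a slowly updated vector $q_j$ of fitted values.

Let $\omega=c_0(1-\rho)^2$ for a sufficiently small absolute constant $c_0$. Three parameters depend on the model:

| | Batch size $B$ | $\Lambda$ | Number of blocks $J$ |
|---|---|---|---|
| Sparse | $1$ | $s\kappa_1$ | $\lceil\Lambda x/\omega^3\rceil$ |
| Low-rank | $\max\{m_1,m_2\}$ | $\kappa_s$ | $\lceil\Lambda/\omega^3\rceil$ |

The others are

$$R=\sqrt{2s}\,r,\quad \lambda=r\sqrt{\frac\omega s},\quad \eta=\frac{\omega r^2}{R\kappa_1(T^2+r^2)},\quad \gamma=\frac{\omega^2}{\Lambda},\quad L=\Big\lceil\frac{Rx}{\eta\omega r^2J}\Big\rceil. \tag{2.2}$$

**Algorithm 2: $\mathrm{Refine}(\Theta^\circ,q_1,r,T,x)$.**

Set $S=0$. For $j=1,\dots,J$:

1. Form the probabilities $\pi_i\propto(q_{j,i}-z_i)^2+T^2+r^2$.
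2. Repeat the following $L$ times. Set
$$H=\frac{2R\sinh[S]}{\operatorname{tr}\exp\mathcal D(S)},\qquad\Theta=\Theta^\circ+H.$$
Draw a list $\mathcal I$ of $B$ independent indices from $\pi$, and compute
$$G=\frac1B\sum_{i\in\mathcal I}\frac{q_{j,i}-z_i+h_i(\langle X_i,\Theta\rangle)}{n\pi_i}X_i+\lambda\operatorname{sign}[\Theta]+\omega H.$$
Update $S\leftarrow S-\psi_1[\eta G]$.
3. Let $\bar H_j$ be the average of these $L$ values of $H$. In the low-rank case, or if $\bar H_j=0$, put $\hat H_j=\bar H_j$. Otherwise draw a coordinate $l$ with probability $|\bar H_{j,l}|/\|\bar H_j\|_1$ and put $\hat H_j=\|\bar H_j\|_1\operatorname{sign}(\bar H_{j,l})e_l$.
4. Update $q_{j+1}=(1-\gamma)q_j+\gamma\mathcal X(\Theta^\circ+\hat H_j)$.

Return the average of all $JL$ values of $\Theta$.

We count real arithmetic operations. An evaluation of $f$ or its generalized inverse has unit cost, and a thin singular value decomposition costs $O(m_1m_2\min\{m_1,m_2\})$.

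## 3 Theoretical Results

We begin with the condition on the link.

**Assumption 3.1.** For some $a>0$, we have $f(u)-f(v)\ge a(u-v)$ whenever $u\ge v$.

This covers every link with $f'\in[a,b]$. It also covers $u+u^3$, $u+e^u$, and the identity plus any nondecreasing step function.

The design is treated as fixed. Random designs are handled by conditioning.

**Assumption 3.2 (robust null space property).** There are $\rho\in[0,1)$ and $\tau>0$ such that every $V$ satisfies
$$\|V\|_{(s)}\le\frac{\rho}{\sqrt s}\|V-\mathrm{Trunc}(V,s)\|_1+\tau\|\mathcal XV\|_n .$$

Define
$$\kappa_k=\tau^2\max\{\|\mathcal XV\|_n^2:V\in\Sigma_k,\ \|V\|=1\}.$$
Then $1\le\kappa_1\le\kappa_s\le s\kappa_1$. Any upper bounds obeying these inequalities may be used instead. For vectors, $\kappa_1/\tau^2$ is the largest entry of $n^{-1}\sum_iX_iX_i^\top$, which Zhang et al. (2018) also assume bounded.

**Remark 3.3.** RIP of order $2s$ with $\delta<4/\sqrt{41}$ implies Assumption 3.2, with $\rho$ and $\tau$ depending only on $\delta$ (Foucart and Rauhut, 2013, Theorem 6.13). The matrix version follows by applying that theorem to the matrices with the same singular vectors as $V$ (Oymak et al., 2011).

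The step-size conditions of Zhang et al. (2018) force $\delta<4/7<4/\sqrt{41}$ at an order of at least $17s$. Their hypotheses therefore imply ours, with $(1-\rho)^{-1},\tau,\kappa_1,\kappa_s$ bounded by absolute constants.

The converse fails. Take Gaussian vectors with unit variances and all correlations equal to $1/2$. The bound of Raskutti et al. (2010) gives Assumption 3.2 with $\kappa_1=O(1)$, with high probability, once $n\gtrsim s\log d$. Yet the restricted condition number of order $k$ grows linearly in $k$.

In the next three theorems, $\Theta^{(0)}\in\Sigma_s$ is arbitrary and

$$r_0\ge\max\big\{\|\Theta^{(0)}-\Theta^*\|,\ \tau\|\mathcal X(\Theta^{(0)}-\Theta^*)\|_n\big\}. \tag{3.1}$$

Overestimating $r_0$ adds only logarithmically many iterations. The constant $C_\rho$ and the constants in $O(\cdot)$ depend on $\rho$ alone.

**Theorem 3.4 (sparse vectors).** Let Assumptions 3.1 and 3.2 hold. Let the $\epsilon_i$ be independent, centered and sub-Gaussian with variance proxy $\sigma^2$. Put $D=s\log(ed/(s\alpha))$ and run Algorithm 1 with

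$$\Gamma^2=\frac{n\log(2n/\alpha)}{\kappa_1D}. \tag{3.2}$$

With probability at least $1-3\alpha$, for all $t\ge0$,

$$\|\Theta^{(t)}-\Theta^*\|\le\underbrace{2^{-t}r_0}_{\text{optimization error}}+\underbrace{C_\rho\frac{\tau\sigma}{a}\sqrt{\frac{\kappa_1D}{n}}}_{\text{statistical error}}. \tag{3.3}$$

Iteration $t$ takes $O\big(\kappa_1nd\log^2(nd(t+1)/\alpha)\big)$ operations.

No property of $f$ other than $a$ enters the error or the running time, and the algorithm does not use $\sigma$. Taking $\alpha$ of order $1/d$ gives the rate $\sqrt{s\log d/n}$ of Zhang et al. (2018). Taking it of order $s/d$ gives $\sqrt{s\log(ed/s)/n}$.

**Theorem 3.5 (low-rank matrices).** Under the same assumptions, put $D=s(m_1+m_2+\log(1/\alpha))$ and choose $\Gamma$ by (3.2). With probability at least $1-3\alpha$, the bound (3.3) holds for all $t\ge0$. Iteration $t$ takes $O\big(\kappa_snm_1m_2\log^2(nm_1m_2(t+1)/\alpha)\big)$ operations.

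Our class contains $f(u)=au$. For RIP designs, both rates are therefore minimax optimal over the class (Raskutti et al., 2011; Candès and Plan, 2011). Both theorems follow from a result that makes no assumption on the noise.

**Theorem 3.6 (arbitrary noise).** Let Assumptions 3.1 and 3.2 hold. Fix $\epsilon\in\mathbb R^n$, $\Gamma>0$ and $\bar T\ge\tau\max_i|\epsilon_i|/a$, and put
$$\mathcal E=\frac{\tau^2}{a}\Big\|\frac1n\sum_i\epsilon_iX_i\Big\|_{(s)}+\frac{\tau\max_i|\epsilon_i|}{a\Gamma}.$$
With probability at least $1-\alpha$ over the algorithm's draws,
$$\|\Theta^{(t)}-\Theta^*\|\le2^{-t}r_0+5\mathcal E/\omega\qquad\text{for all }t\ge0.$$
With $K_t=\kappa_1sx_t(1+T_t^2/r_t^2)$, iteration $t$ costs
$$O(nd+\kappa_1sx_tn+K_td)\qquad\text{or}\qquad O\big((\kappa_sn+K_tB)m_1m_2\big)$$
operations in the sparse and low-rank cases respectively.

**Remark 3.7.** Knowing $\sigma$ makes the logarithmic overhead additive. In Theorem 3.4, suppose that $\kappa_1=O(1)$, $\alpha=1/d$ and $s\log d\le n\le d$. Take $\bar T=(\tau\sigma/a)\sqrt{2\log(2n/\alpha)}$, and stop at the first $t_*$ with $r_{t_*}\le\bar T/\Gamma$, which is of the order of the statistical error. Then $\sum_{t<t_*}T_t^2/r_t^2\le4\Gamma^2/3$. If $t_*\le d$, the whole run costs $O(nd(t_*+\log d))$. IHT in the linear model under RIP costs $O(nd\,t_*)$.

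Finally, we show that the dependence of earlier methods on $b/a$ is real. Call a method *zero-respecting* if its query points and output are supported on coordinates where some previously queried gradient was nonzero. IHT, proximal gradient descent and their accelerated versions have this property when started at zero, for any step sizes and thresholds. The next result adapts the chain construction of Nesterov (2004).

**Proposition 3.8.** Let $f(u)=\max\{au,bu\}$, with any fixed value assigned to $f'(0)$, and let $4\le s\le\sqrt{b/a}$. There is a noiseless instance with $n^{-1}\sum_iX_iX_i^\top=I$ and $0\ne\Theta^*\in\Sigma_s$ with the following property. Every zero-respecting method that uses at most $s/4$ gradients of the least-squares or matching loss has error at least $\|\Theta^*\|/3$.

## 4 Conclusions

A lower bound on the slope is enough to estimate a sparse or low-rank signal at the linear-model rate in nearly linear time. Neither an upper bound on the slope nor restricted isometry is needed.

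The method is randomized and needs a bound on the initial error. Its constants are large, and we have not tested it numerically. Two questions remain open. One is whether $\kappa_s$ can be replaced by $\kappa_1$ in the low-rank running time. The other is which deterministic designs allow a similar guarantee for links with flat parts.

## A Proofs

Throughout, $C$ denotes absolute constants that do not depend on $c_0$. In normalized units, put $u^*=\mathcal X\Theta^*$ and $\xi=n^{-1}\sum_i\epsilon_iX_i$.

### A.1 Deterministic lemmas

**Lemma A.1.** Each $h_i$ is nondecreasing and bounded in absolute value by $T$. If $|\epsilon_i|\le T$, then
$$|u_i^*-z_i|\le T\qquad\text{and}\qquad u_i^*-z_i+h_i(u_i^*)=-\epsilon_i .$$

*Proof.* By Assumption 3.1, $z_i$ is finite and $g(u)=f(u)-Y_i-(u-z_i)$ is nondecreasing. This gives the first claim.

If $z_i<v<u$, then $f(u)\ge f(v)+u-v>Y_i+u-v$. Letting $v\downarrow z_i$ shows that $g(u)\ge0$ for $u>z_i$. Similarly, $g(u)\le0$ for $u<z_i$.

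Thus $u_i^*-z_i$ and $g(u_i^*)$ have nonnegative product, and their sum is $-\epsilon_i$. Each is therefore at most $|\epsilon_i|$ in absolute value. In particular, clipping does not change $g(u_i^*)$. ∎

The next lemma is a form of Theorem 4.25 of Foucart and Rauhut (2013). We give a proof that covers matrices.

**Lemma A.2.** For any $\Theta$, the difference $\Delta=\Theta-\Theta^*$ satisfies
$$\frac{1-\rho}{2}\|\Delta\|\le\frac{\|\Theta\|_1-\|\Theta^*\|_1}{\sqrt s}+2\|\mathcal X\Delta\|_n .$$

*Proof.* Let $t_1$ be the sum of the $s$ largest singular values of $\Delta$, let $t_2$ be the sum of the others, and put $A=\|\mathcal X\Delta\|_n$. Assumption 3.2 gives
$$t_1\le\sqrt s\|\Delta\|_{(s)}\le\rho t_2+\sqrt sA.$$
Mirsky's inequality, $\|\Theta^*+\Delta\|_1\ge\sum_l|\sigma_l(\Theta^*)-\sigma_l(\Delta)|$, then gives
$$\|\Theta\|_1-\|\Theta^*\|_1\ge t_2-t_1\ge(1-\rho)t_2-\sqrt sA.$$
The singular values after the $s$th have Euclidean norm at most $\sqrt{t_1t_2/s}\le(t_1+t_2)/(2\sqrt s)$. Hence $\sqrt s\|\Delta\|\le2t_2+\frac32\sqrt sA$. Multiply by $(1-\rho)/2$ and use the preceding display. ∎

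We also record a standard decomposition. Splitting the ordered singular values into groups of $s$ writes any $V$ as $\sum_lV_l$, with $V_l\in\Sigma_s$ and $\sum_l\|V_l\|\le\|V\|+\|V\|_1/\sqrt s$. Consequently,

$$\langle\xi,V\rangle\le\|\xi\|_{(s)}\Big(\|V\|+\frac{\|V\|_1}{\sqrt s}\Big),\qquad\|\mathcal XV\|_n\le\sqrt{\kappa_s}\Big(\|V\|+\frac{\|V\|_1}{\sqrt s}\Big). \tag{A.1}$$

Splitting into rank-one terms gives $\|\mathcal XV\|_n\le\sqrt{\kappa_1}\|V\|_1$.

### A.2 One call to Refine

**Proposition A.3.** Suppose that $\Theta^\circ\in\Sigma_s$, $x\ge\max\{1,\log N\}$, and
$$\|\Theta^\circ-\Theta^*\|\le r,\qquad\|q_1-u^*\|_n\le r,\qquad\|\xi\|_{(s)}\le\omega r,\qquad\max_i|\epsilon_i|\le T .$$
With probability at least $1-5e^{-x}$, the output $\bar\Theta$ of Algorithm 2 satisfies
$$\|\bar\Theta-\Theta^*\|\le r/4\qquad\text{and}\qquad\|\mathcal X\bar\Theta-u^*\|_n\le r/2.$$

We assume these hypotheses throughout this subsection. Number the inner steps $k=1,\dots,K$, where $K=JL$. Let $\mathbb E_k$ denote expectation given all draws before step $k$, and put
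$$\bar G_k=\mathbb E_kG_k,\qquad H^*=\Theta^*-\Theta^\circ,\qquad\Delta=\bar\Theta-\Theta^*,$$
$$w_j=q_j-u^*,\qquad v_j=\mathcal X(\bar H_j-H^*),\qquad W=\frac1J\sum_{j=1}^J\|w_j\|_n^2,\qquad M=\frac1K\sum_{k=1}^K\|H_k\|^2 .$$

Since $H^*\in\Sigma_{2s}$, we have $\|H^*\|_1\le R$. Since $\sinh\le\cosh$, the same bound holds for $H_k$, and hence for $\bar H_j$ and $\hat H_j$.

The first lemma controls the multiplicative updates.

**Lemma A.4.** With probability at least $1-2e^{-x}$,
$$\frac1K\sum_k\langle\bar G_k,H_k-H^*\rangle\le C\omega(r^2+W+\omega^2M).$$

*Proof. Step 1: a regret bound.* Put
$$Q_k=\eta\mathcal D(G_k),\qquad \nu_k=\|\mathbb E_k\mathcal D(G_k)^2\|_\infty,\qquad Z_k=\operatorname{tr}e^{\mathcal D(S_k)},\qquad P_k=e^{\mathcal D(S_k)}/Z_k .$$
The upper right block of $e^{\mathcal D(S)}$ is $\sinh[S]$, so $\langle P_k,\mathcal D(V)\rangle=\langle H_k,V\rangle/R$ for all $V$.

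There is also a fixed positive semidefinite $P^*$ of trace one with $\langle P^*,\mathcal D(V)\rangle=\langle H^*,V\rangle/R$. Indeed, $H^*/R$ is a convex combination of matrices $yz^\top$ with unit vectors $y,z$. Each of these is represented by $\frac12\binom yz\binom yz^\top$.

Since $\psi_1$ is odd, $\mathcal D(S_{k+1})=\mathcal D(S_k)-\psi_1(Q_k)$, where $\psi_1$ now acts on eigenvalues. The inequalities $e^{\pm\psi_1(y)}\le1\pm y+y^2$ hold for all real $y$. Therefore
$$e^{\pm\psi_1(Q_k)}\preceq I\pm Q_k+Q_k^2.$$
The Golden–Thompson inequality gives $Z_{k+1}\le Z_k\langle P_k,e^{-\psi_1(Q_k)}\rangle$. Jensen's inequality gives $e^{\langle P^*,\psi_1(Q_k)\rangle}\le\langle P^*,e^{\psi_1(Q_k)}\rangle$. Thus
$$\mathbb E_k\frac{Z_{k+1}}{Z_k}\le e^{-\eta\langle H_k,\bar G_k\rangle/R+\eta^2\nu_k},\qquad\mathbb E_ke^{\langle P^*,\psi_1(Q_k)\rangle}\le e^{\eta\langle H^*,\bar G_k\rangle/R+\eta^2\nu_k}.$$

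The right-hand sides are determined before step $k$, and $Z_1=N$. Apply Markov's inequality to the two resulting supermartingales. With probability at least $1-2e^{-x}$,
$$\log Z_{K+1}\le\log N+x-\frac\eta R\sum_k\langle H_k,\bar G_k\rangle+\eta^2\sum_k\nu_k,$$
$$\sum_k\langle P^*,\psi_1(Q_k)\rangle\le x+\frac\eta R\sum_k\langle H^*,\bar G_k\rangle+\eta^2\sum_k\nu_k .$$
The left-hand sides have nonnegative sum, because $\log Z_{K+1}\ge\langle P^*,\mathcal D(S_{K+1})\rangle$. Adding the inequalities yields

$$\frac1K\sum_k\langle\bar G_k,H_k-H^*\rangle\le\frac{3Rx}{\eta K}+\frac{2R\eta}{K}\sum_k\nu_k . \tag{A.2}$$

By the choice of $L$, the first term on the right is at most $3\omega r^2$.

*Step 2: the second moments.* We claim that
$$\frac1n\sum_i\mathcal D(X_i)^2\preceq B\kappa_1I.$$
For vectors this is the bound on the column norms. For matrices and any unit vector $y$,
$$\frac1n\sum_iy^\top X_iX_i^\top y=\sum_{l\le m_2}\|\mathcal X(ye_l^\top)\|_n^2\le m_2\kappa_1,$$
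and the block $X_i^\top X_i$ is treated in the same way.

Fix a step $k$ in block $j$. Put $c_i=q_{j,i}-z_i+h_i(\langle X_i,\Theta_k\rangle)$ and $\Omega=\|q_j-z\|_n^2+T^2+r^2$. Then $c_i^2\le2n\pi_i\Omega$. One sampled term therefore has second moment
$$\sum_i\frac{c_i^2}{n^2\pi_i}\mathcal D(X_i)^2\preceq2\Omega B\kappa_1I.$$
Its mean has operator norm at most $\sqrt{\kappa_1}\|c\|_n\le\sqrt{2\kappa_1\Omega}$. The average of $B$ independent terms thus has second moment at most $4\kappa_1\Omega I$.

Operator convexity of the square now gives
$$\nu_k\le12\kappa_1\Omega+3\lambda^2+3\omega^2\|H_k\|^2.$$
By Lemma A.1, $\Omega\le3(T^2+r^2)+2\|w_j\|_n^2$. Using (2.2) and $\kappa_1\ge1$, we obtain
$$R\eta\nu_k\le C\omega(r^2+\|w_j\|_n^2+\omega^2\|H_k\|^2).$$
Substitute this into (A.2). ∎

The second lemma shows that the slowly updated fitted values supply curvature.

**Lemma A.5.** With probability at least $1-3e^{-x}$,
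$$\frac1J\sum_j\langle w_j,v_j\rangle_n\ge\frac W4+\frac{\|\mathcal X\Delta\|_n^2}{16}-C\omega r^2-C\omega^2M .$$

*Proof.* Put $\zeta_j=\mathcal X(\hat H_j-\bar H_j)$ and $\hat v_j=v_j+\zeta_j$. Then

$$w_{j+1}=(1-\gamma)w_j+\gamma\hat v_j. \tag{A.3}$$

*Step 1: the sampling errors.* We show that, with probability at least $1-3e^{-x}$,

$$\frac1J\sum_j\langle w_j,\zeta_j\rangle_n\le\frac W2+8\omega^3r^2,\qquad\Big\|\frac1J\sum_j\zeta_j\Big\|_n^2\le16\omega^3r^2. \tag{A.4}$$

For matrices, $\zeta_j=0$. For vectors, the $\zeta_j$ are martingale differences with $\|\zeta_j\|_n^2\le\beta^2$, where $\beta^2=4\kappa_1R^2=8\Lambda r^2$. The choice of $J$ gives $\beta^2x/J\le8\omega^3r^2$.

By Hoeffding's lemma, the conditional mean of $\exp(\langle w_j,\zeta_j\rangle_n/\beta^2)$ is at most $\exp(\|w_j\|_n^2/(2\beta^2))$. Markov's inequality gives the first bound in (A.4), except with probability $e^{-x}$.

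Hilbert-space martingale differences bounded by $\beta$ satisfy
$$\mathbb P\Big(\Big\|\sum_{j\le J}\zeta_j\Big\|_n\ge y\Big)\le2e^{-y^2/(2J\beta^2)}$$
(Pinelis, 1994, Theorem 3.5). This gives the second bound, except with probability $2e^{-x}$.

*Step 2: the recursion.* In both models,
$$\|\hat v_j\|_n^2\le32\Lambda(r^2+\|\bar H_j\|^2).$$
For vectors this follows from $\|\hat H_j-H^*\|_1\le2R$. For matrices, (A.1) gives $\|\hat v_j\|_n\le\sqrt{\kappa_s}(\|\bar H_j\|+4r)$. By convexity, the average of $\|\bar H_j\|^2$ is at most $M$.

Squaring (A.3) gives
$$2\gamma(1-\gamma)\big(\langle w_j,\hat v_j\rangle_n-\|w_j\|_n^2\big)\ge\|w_{j+1}\|_n^2-\|w_j\|_n^2-\gamma^2\|\hat v_j\|_n^2.$$
Put $W'=\|w_{J+1}\|_n^2/(\gamma J)$. Sum over $j$, using $\gamma\le1/2$, $\gamma J\ge1/\omega$ and $\|w_1\|_n\le r$:
$$\frac1J\sum_j\langle w_j,\hat v_j\rangle_n\ge W+\frac{W'}2-\omega r^2-32\omega^2(r^2+M).$$
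Together with (A.4), this yields

$$\frac1J\sum_j\langle w_j,v_j\rangle_n\ge\frac{W+W'}2-C\omega r^2-C\omega^2M. \tag{A.5}$$

Summing (A.3) itself gives
$$\mathcal X\Delta=\frac1J\sum_jv_j=\frac1J\sum_jw_j+\frac{w_{J+1}-w_1}{\gamma J}-\frac1J\sum_j\zeta_j.$$
Hence $\|\mathcal X\Delta\|_n^2\le4(W+W')+C\omega r^2$. Apply this to half of the first term on the right of (A.5). ∎

*Proof of Proposition A.3.* Let step $k$ lie in block $j$, and write $u_i=\langle X_i,\Theta_k\rangle$. By Lemma A.1,
$$q_{j,i}-z_i+h_i(u_i)=w_{j,i}-\epsilon_i+\big(h_i(u_i)-h_i(u_i^*)\big).$$
The last bracket has nonnegative product with $u_i-u_i^*$. Moreover, $\operatorname{sign}[\Theta_k]$ is a subgradient of $\|\cdot\|_1$ at $\Theta_k$, and $2\langle H_k,H_k-H^*\rangle\ge\|H_k\|^2-r^2$. Since $H_k-H^*=\Theta_k-\Theta^*$, it follows that
$$\begin{aligned}\langle\bar G_k,H_k-H^*\rangle\ge{}&\langle w_j,\mathcal X(H_k-H^*)\rangle_n-\langle\xi,\Theta_k-\Theta^*\rangle\\&+\lambda(\|\Theta_k\|_1-\|\Theta^*\|_1)+\frac\omega2(\|H_k\|^2-r^2).\end{aligned}$$

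Average over $k$, use convexity of the norm, and apply Lemmas A.4 and A.5. With $A=\|\mathcal X\Delta\|_n$, we get
$$\frac W4+\frac{\omega M}2+\frac{A^2}{16}+\lambda(\|\bar\Theta\|_1-\|\Theta^*\|_1)\le\langle\xi,\Delta\rangle+C\omega r^2+C\omega W+C\omega^2M.$$
For small $c_0$, the terms in $W$ and $M$ on the right are absorbed by those on the left.

Since $\|\Delta\|_1\le2R$, inequality (A.1) gives $\langle\xi,\Delta\rangle\le\omega r(\|\Delta\|+3r)$. Lemma A.2 gives
$$\lambda(\|\bar\Theta\|_1-\|\Theta^*\|_1)\ge\sqrt\omega\,r\Big(\frac{1-\rho}2\|\Delta\|-2A\Big).$$
Finally, $2\sqrt\omega\,rA\le A^2/32+32\omega r^2$. Combining these bounds,
$$\frac{A^2}{32}+\sqrt\omega\,r\Big(\frac{1-\rho}2-\sqrt\omega\Big)\|\Delta\|\le C\omega r^2.$$
Recall that $\omega=c_0(1-\rho)^2$. If $c_0\le1/16$, then $\|\Delta\|\le4C\sqrt{c_0}\,r$ and $A^2\le32Cc_0r^2$. A sufficiently small absolute $c_0$ gives both claims. ∎

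### A.3 Proofs of the main theorems

*Proof of Theorem 3.6.* In normalized units, $\mathcal E=\|\xi\|_{(s)}+\max_i|\epsilon_i|/\Gamma$. Let $t_1$ be the first $t$ with $\omega r_t<\mathcal E$, or $\infty$ if there is none. We prove by induction that, for $t\le t_1$,

$$\|\Theta^{(t)}-\Theta^*\|\le r_t,\qquad\|q^{(t)}-u^*\|_n\le r_t. \tag{A.6}$$

The case $t=0$ is (3.1). Suppose that (A.6) holds at some $t<t_1$. Then $\|\xi\|_{(s)}\le\omega r_t$ and $T_t\ge\max_i|\epsilon_i|$, so Proposition A.3 applies conditionally on the past. When its conclusion holds,
$$\|\mathrm{Trunc}(\bar\Theta,s)-\Theta^*\|\le2\|\bar\Theta-\Theta^*\|\le r_t/2.$$
The truncated point is then within $3r_t/2$ of $\Theta^{(t)}$ and is accepted. This gives (A.6) at $t+1$. The total failure probability is at most $\sum_t5e^{-x_t}\le\alpha$.

For $t\ge t_1$, the acceptance rule gives
$$\|\Theta^{(t)}-\Theta^*\|\le r_{t_1}+2\sum_{l\ge t_1}r_l=5r_{t_1}\le5\mathcal E/\omega.$$

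It remains to count operations. By (2.2) and $\Lambda\le s\kappa_1$,
$$K\le J+2\omega^{-2}\kappa_1sx_t(1+T_t^2/r_t^2)=O(K_t).$$
The products $\mathcal X\Theta^\circ$ and $\mathcal X\bar\Theta$ are computed once per iteration. An alias table for $\pi$ takes $O(n)$ operations per block and allows draws in constant time.

For vectors, an inner step costs $O(d)$. The rest of a block costs $O(n+d)$, since it reads a single column, and there are $O(\kappa_1sx_t)$ blocks.

For matrices, an inner step uses $B$ observations and a constant number of thin singular value decompositions, so it costs $O(Bm_1m_2)$. Here we use $\operatorname{tr}e^{\mathcal D(S)}=2\sum_l\cosh\sigma_l(S)+|m_1-m_2|$. The rest of a block costs $O(nm_1m_2)$, and there are $O(\kappa_s)$ blocks.

In both cases the final truncation costs no more, in order, than an inner step. ∎

*Proof of Theorems 3.4 and 3.5.* The normalized noise has variance proxy $\tilde\sigma^2$, where $\tilde\sigma=\tau\sigma/a$. Put $\nu=\tilde\sigma^2\kappa_1/n$. By a union bound and (3.2), with probability at least $1-\alpha$,
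$$\frac{\max_i|\epsilon_i|}{\Gamma}\le\frac{\tilde\sigma\sqrt{2\log(2n/\alpha)}}{\Gamma}=\sqrt{2\nu D}.$$
For every unit $V\in\Sigma_1$, the variable $\langle\xi,V\rangle$ is sub-Gaussian with variance proxy $\nu$.

For vectors, this implies $\mathbb E\exp(\xi_l^2/(4\nu))\le\sqrt2$. By Jensen's inequality,
$$\exp\Big(\frac{\|\xi\|_{(s)}^2}{4\nu s}\Big)\le\frac1s\sum_{l=1}^d\exp\Big(\frac{\xi_l^2}{4\nu}\Big).$$
Markov's inequality then gives $\|\xi\|_{(s)}^2\le4\nu D$ with probability at least $1-\alpha$.

For matrices, take $1/4$-nets of the two unit spheres, of sizes at most $9^{m_1}$ and $9^{m_2}$. The norm $\|\xi\|_\infty$ is at most twice the maximum of $y^\top\xi z$ over these nets. A union bound gives $\|\xi\|_{(s)}^2\le s\|\xi\|_\infty^2\le C\nu D$ with probability at least $1-\alpha$.

Thus $\mathcal E\le C\sqrt{\nu D}$ in both cases, and Theorem 3.6 gives (3.3).

For the running time, Assumption 3.2 shows that $\mathcal X$ annihilates no nonzero element of $\Sigma_s$. This set contains a subspace of dimension $sB$, so $sB\le n$. Also $sB\le D$. Therefore
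$$K_tB\le\kappa_1sBx_t(1+\Gamma^2)\le nx_t\big(\kappa_1+\log(2n/\alpha)\big).$$
Substitute this into Theorem 3.6, using $s\le d$ for vectors and $\kappa_1\le\kappa_s$ for matrices. ∎

### A.4 Proof of Proposition 3.8

Take $d=s$ and $n=2s$, and index coordinates modulo $s$. Put
$$\mu=\frac{\sqrt b-\sqrt a}{\sqrt b+\sqrt a},\qquad\Theta_j^*=\mu^j+\mu^{s-j}\quad(0\le j\le s).$$
For each $j$, use the two covariates
$$\pm\sqrt{s/2}\,(e_j-e_{j+1})\qquad\text{and}\qquad-\sqrt{s/2}\,(e_j+e_{j+1}).$$
Choose the first sign so that the inner product with $\Theta^*$ is nonnegative. Then $n^{-1}\sum_iX_iX_i^\top=I$. At $\Theta^*$, the link multiplies measurements of the first kind by $b$ and those of the second kind by $a$. Coordinate $j$ of $\sum_iY_iX_i$ is therefore
$$\frac s2\big[2(a+b)\Theta_j^*-(b-a)(\Theta_{j-1}^*+\Theta_{j+1}^*)\big].$$
This vanishes for $j\ne0$, because $\mu+\mu^{-1}=2(a+b)/(b-a)$.

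Suppose that $j\ne0$ and a query point vanishes at coordinates $j-1,j,j+1$. Every covariate involving $j$ then has inner product zero with the query. For either loss, coordinate $j$ of the gradient is a multiple of the last display, and so it is zero.

By induction, after $t\ge1$ queries a zero-respecting method can use at most $2t-1$ coordinates. If $t\le s/4$, its output vanishes on at least half of the coordinates.

Finally, $\Theta_j^*=2\mu^{s/2}\cosh((s/2-j)\log\mu)$, and
$$\frac s2|\log\mu|=s\operatorname{artanh}\sqrt{a/b}\le s\operatorname{artanh}(1/s)\le1.1.$$
Any two entries of $\Theta^*$ are thus within a factor $\cosh(1.1)<2$ of each other. The squared error is at least $\|\Theta^*\|^2/8$, which proves the claim. ∎
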